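\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{\bf Forecasting Wind:\\ Optimal Welfare Rates under Strategic Curtailment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a system operator should tell $N$ wind producers who privately observe their own availability and compete in quantities. Inverse demand is concave and production is costless. The operator observes the wind and commits to a rule for sending private messages, but cannot pay or compel anyone. Suppose demand grows with $N$, availabilities are continuous draws around a common weather factor and are bounded away from zero, and no producer can rule out either scarcity or a glut. A perfect public forecast then leaves a welfare loss of order $N^{-2}$, the usual Cournot rate. We prove that the smallest equilibrium loss over all forecasts has order exactly $N^{-4}$. Reaching it requires rare false alarms; without them the best order is exactly $N^{-3}$. Under a general dispersion condition on the wind, a loss of $O(N^{-4}\log N)$ is attainable, and the logarithm cannot always be removed. Finally, for every $N\geq2$ and every wind distribution, equilibrium welfare under any forecast lies between $1/N$ and $5-\sqrt{15}\approx1.127$ times its level under the perfect public forecast. Both bounds are sharp.
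\end{abstract}

\section{Introduction}

A wind producer knows how much energy its own farm can deliver, but has only a rough idea of what its competitors can deliver. This matters most when wind is plentiful. If everyone produces at full availability in a glut, the price becomes negative, so some farms ought to curtail. A system operator who monitors the weather can prevent such oversupply by publishing what it sees. The same announcement, however, tells every producer when it pays to withhold energy and raise the price.

\citet{KOS} introduced a model of this market, a Cournot game in which the production constraints are private and stochastically dependent. With two producers, two wind levels and linear demand, and assuming that a producer curtails exactly when its wind is high, they show that a perfect public forecast gives higher welfare than no forecast. They conclude that forecasting deserves public support. An operator who has built the forecasting system has many options besides these two. This leads to our questions: \emph{How much of the loss from market power can be removed by information alone? How far from the best policy is publishing everything?}

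We answer them for concave inverse demand, with no restriction on the form of the forecast. In the benchmark model, demand grows in proportion to the number $N$ of producers. Availabilities are continuous draws from an interval $[L,H]$, with $L>0$, around a common weather factor. The weather can produce either scarcity or a glut, and a producer's own wind does not reveal which. The table gives the exact order of the welfare loss per unit of market size (Proposition~\ref{main}).

\begin{center}
\begin{tabular}{lc}
\toprule
Policy & Order of the loss\\
\midrule
No forecast & $1$\\
Perfect public forecast & $N^{-2}$\\
Best forecast without false alarms & $N^{-3}$\\
Best forecast & $N^{-4}$\\
\bottomrule
\end{tabular}
\end{center}

The last line is our main result. In order of magnitude, a well designed forecast makes $N$ producers as competitive as $N^2$ fully informed ones, and no forecast does better. The lower bounds apply to every equilibrium. The last two upper bounds are attained by exact equilibria, which are unique when demand is linear.

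Two effects produce these rates. First, the operator can warn only the producers whose curtailment it needs. The others cannot distinguish a glut from scarcity, and they keep producing for fear of missing a high price. Second, the operator can occasionally ask many producers to curtail when each would have preferred to produce more. One such false alarm affects the incentives of order $N$ producers at the cost of a single small price distortion. Both effects rely on the dispersion of wind farms, since a producer who could infer everyone's wind from its own could not be kept in doubt about a glut.

We then drop the common factor structure and assume only a dispersion condition on total availability. A loss of $O(N^{-4}\log N)$ remains attainable, and an example with two wind levels shows that the logarithm can be necessary (Proposition~\ref{general} and Example~\ref{onoff}). Under the same condition, replacing the public forecast by one of these better forecasts benefits consumers and hurts producers in large markets (Proposition~\ref{profit}).

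Last, we consider markets of any size, with no assumption on the dependence of the wind. A perfect public forecast always secures at least $(5+\sqrt{15})/10\approx88.7\%$ of the welfare available under any forecast, while going without one can lose all but a fraction $1/N$ of what it delivers. Both constants are exact (Proposition~\ref{range}).

\subsection{Literature Review}

The closest work is \citet{KOS}, whose market we use, and \citet{Richter}, who studies independent private capacities and information exchange in a duopoly. Both compare full sharing with no sharing. \citet{FL} analyze auctions with privately known capacities, where uncertainty about capacity can restrain market power. The classical work on information sharing concerns demand or cost shocks in linear models \citep{Vives84,Shapiro,Raith}. For large Cournot markets with private costs, \citet{Vives02} shows that market power causes a loss of order $N^{-2}$ and private information one of order $N^{-1}$. Our comparison of rates is in that spirit, but we optimize over the information structure.

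We use the framework of information design \citep{KG,BM}. It is known that informing only some players can be optimal: see \citet{EF} for a Cournot duopoly with uncertain demand, and \citet{MU} for large linear-quadratic games. Our selective warnings are a version of this idea in which the set of informed players depends on the weather. To bound all forecasts at once, we attach multipliers to the producers' first order conditions, as in the dual certificates of \citet{SY} and the local smoothness method of \citet{RS}. We allow private messages. \citet{KMY} give conditions under which such messages can be encoded in a single public signal when types are atomless; we do not use their results. To our knowledge, the rates $N^{-3}$ and $N^{-4}$ and the bounds of Proposition~\ref{range} are new.

Section~\ref{s:model} sets out the model and Section~\ref{s:eq} characterizes equilibrium. Section~\ref{s:effects} introduces the two effects, and Section~\ref{s:welfare} states the main result. Section~\ref{s:general} allows general dependence, Section~\ref{s:profit} turns to prices and profits, and Section~\ref{s:range} treats markets of any size. Section~\ref{s:conc} concludes. Proofs not given in the text are in the Appendix.

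\section{Benchmark Model}\label{s:model}

There are $N\geq2$ producers with zero cost. Producer $i$ privately observes its availability $w_i\in[0,H]$ and chooses an output $q_i\in[0,w_i]$. It \textbf{runs} if $q_i=w_i$ and \textbf{curtails} if $q_i<w_i$. Write $S=\sum_iw_i$, $Q=\sum_iq_i$, and $w(A)=\sum_{i\in A}w_i$ for a set $A$ of producers.

The price is $P(Q/N)$. Throughout, $P:[0,\infty)\to\mathbb R$ is continuously differentiable and concave, with $P'<0$ and $P(0)>0$. Let $s$ be its zero. The price is negative beyond $s$, so oversupply is socially costly. With $U(x)=\int_0^xP$, expected welfare and the \textbf{welfare loss}, both per unit of market size, are
\[
W=\E\,U(Q/N),\qquad \Lambda=\E\,U(\min\{S/N,s\})-W .
\]

An operator observes $w=(w_1,\dots,w_N)$. A \textbf{forecast} is a possibly random rule, announced in advance, that sends each producer a message depending on $w$. Producer $i$ sees $w_i$ and its own message, and maximizes the expected value of $q_iP(Q/N)$. An \textbf{equilibrium outcome} is the joint distribution of $(w,q)$ in a Bayesian Nash equilibrium under some forecast. The perfect public forecast, or \textbf{full disclosure}, sends $w$ to everyone.

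Our benchmark for the wind is the following.

\begin{Assumption}\label{bench}
A weather factor $\theta$ has a density that is bounded above and away from zero on its support, an interval with $s$ in its interior. Given $\theta$, the $w_i$ are independent with mean $\theta$ and a common density $f(\cdot|\theta)$ on $[L,H]$, where $0<L<H$ and $0<f_0\leq f\leq f_1<\infty$.
\end{Assumption}

For instance, take $[L,H]=[1,2]$, $s=3/2$, $\theta$ uniform on $[1.4,1.6]$, and $f(w|\theta)=1+12(\theta-\frac32)(w-\frac32)$. In asymptotic statements $N\to\infty$ with the other primitives fixed. The constants implicit in $O(\cdot)$ and $\Theta(\cdot)$, and positive constants denoted by $c$, depend only on those primitives.

\section{Equilibrium}\label{s:eq}

It is convenient to measure quantities on the scale of one farm. Let
\[
D=Ns,\qquad e=S-D,\qquad z=D-Q .
\]
Thus $D$ is demand at a zero price, $e$ is the excess of wind over $D$, and $z$ is the shortfall of output from $D$. There is a \textbf{glut} if $e>0$ and \textbf{scarcity} if $e\leq0$. Total curtailment is $e+z$. Efficiency requires $z=0$ in a glut and no curtailment in scarcity.

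Define $p(z)=NP(s-z/N)$ and $b(z)=p'(z)$. The function $p$ is increasing and concave with $p(0)=0$. On the relevant range, $b$ lies between $b_0=|P'(0)|$ and $b_1=|P'(\max\{H,s\})|$. Producer $i$'s marginal revenue, multiplied by $N$, is
\[
M_i=p(z)-q_i\,b(z).
\]
The loss is $\Lambda=N^{-2}\,\E\ell$, where
\begin{equation}\label{loss}
\ell=\int_{\max\{-e,0\}}^{z}p(v)\,dv,\qquad\text{so that}\qquad \tfrac12b_0z^2\leq\ell\leq\tfrac12b_1z^2\ \text{ in a glut.}
\end{equation}
The first lemma is the obedience condition of \citet{BM} for this game.

\begin{Lemma}\label{obey}
A distribution of $(w,q)$ with the given marginal on $w$ and with $0\leq q_i\leq w_i$ is an equilibrium outcome if and only if, for every $i$ and almost surely,
\begin{equation}\label{foc}
\E[M_i\,|\,w_i,q_i]\geq0\ \text{ where }q_i>0,\qquad \E[M_i\,|\,w_i,q_i]\leq0\ \text{ where }q_i<w_i .
\end{equation}
If $P$ is linear, each forecast has at most one equilibrium, up to null sets.
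\end{Lemma}

\begin{proof}
Profit is strictly concave in own output. Hence equilibria are pure, and are characterized by \eqref{foc} with the producer's information in place of $(w_i,q_i)$. Iterated expectations give \eqref{foc}. Conversely, if \eqref{foc} holds, the operator can send $q_i$ to producer $i$. For linear $P$, adding the first order inequalities of two equilibria $q,q'$ gives $\E[(Q-Q')^2+\sum_i(q_i-q_i')^2]\leq0$.
\end{proof}

For $0\leq z\leq D$ let $\phi(z)=p(z)/b(z)$, the output at which $M_i$ vanishes. It is continuous, and concavity of $p$ gives
\begin{equation}\label{phi}
z\leq\phi(z)\leq b_1z/b_0,\qquad \phi(z')-\phi(z)\geq z'-z\quad\text{for }z'\geq z .
\end{equation}
We call a producer \textbf{informed} in a given state if $z\geq0$ and $q_i=\min\{w_i,\phi(z)\}$. It then has $M_i\geq0$, with equality if it curtails.

\begin{Lemma}\label{informed}
Fix the outputs of the producers outside a set $A$, with total $F\leq D$. There is exactly one output profile in which all members of $A$ are informed. Its shortfall is the root $z\in[0,D-F]$ of
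\begin{equation}\label{clear}
z+\sum_{i\in A}\min\{w_i,\phi(z)\}=D-F .
\end{equation}
When $A$ contains everyone, this is the unique equilibrium under full disclosure.
\end{Lemma}

\begin{proof}
The left side of \eqref{clear} is continuous, strictly increasing, zero at $0$ and at least $z$. Under full disclosure the first order conditions hold in each state. They exclude $z<0$, which would force $q=0$, and for $z\geq0$ they say that everyone is informed.
\end{proof}

\section{Selective Warnings and False Alarms}\label{s:effects}

We say that producer $i$ receives a \textbf{false alarm} when $q_i<w_i$ and $M_i>0$: it curtails, and would have produced more had it known the other outputs.

We begin with a forecast that has no false alarms and does not depend on the distribution of the wind. Under the \textbf{warning rule}, everyone runs in scarcity. In a glut, let $A=\{1,\dots,k\}$ with $k$ the least index such that $w(A)\geq e$. The members of $A$ are informed, as in Lemma~\ref{informed}, and everyone else runs.

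\begin{Proposition}\label{warn}
Fix any $N$ and any distribution of $w$. The warning rule has no false alarms, and in every state its total output lies between the full disclosure output and the efficient output. In a glut,
\begin{equation}\label{warnbound}
0\leq z\leq \frac{H^2}{H+e}.
\end{equation}
The rule gives an equilibrium outcome if, for every $i$ and almost surely,
\begin{equation}\label{rent}
\E\big[P(\min\{S/N,s\})\,\big|\,w_i\big]\geq w_i|P'(s)|/N .
\end{equation}
\end{Proposition}

\begin{proof}
Only informed producers curtail, so there are no false alarms. Output is efficient in scarcity. In a glut, replacing $\min\{w_i,\phi(z)\}$ by $w_i$ for $i\notin A$ in the full disclosure equation lowers its root, which gives the comparison of outputs. Moreover $D-F=w(A)-e<H$, so $z<H$ and $\min\{w_i,\phi(z)\}\geq w_iz/H$. Then \eqref{clear} gives $z(1+e/H)\leq H$, which is \eqref{warnbound}.

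It remains to check \eqref{foc} at $q_i=w_i$. Since $z\geq0$ in all states, $p(z)\geq0$ and $b(z)\leq|P'(s)|$. Since $i$ runs in scarcity,
\[
\E[M_i\1\{q_i=w_i\}\,|\,w_i]\geq N\,\E[P(\min\{S/N,s\})\,|\,w_i]-w_i|P'(s)|\geq0. \qedhere
\]
\end{proof}

Condition \eqref{rent} asks that the efficient price a producer expects be at least its own effect on the price. We can now describe the two effects behind our results.

\begin{itemize}
\item \textbf{Selective warnings.} Under full disclosure, a producer that runs in scarcity has a strictly positive marginal revenue, and this slack goes unused. The warning rule uses it to keep the producer running in gluts as well. The warned producers are left to compete for less than one farm's worth of demand. By \eqref{warnbound}, appreciable market power survives only when the glut is so small that few producers are warned.

\item \textbf{False alarms.} In a small glut, efficiency may require a producer to supply part of its wind at a zero price. It will do so only if the same message sometimes comes with a high price. The operator can arrange this during a large glut, by sending such messages and curtailing slightly too much. The welfare cost depends on the resulting shortfall $z$ and not on the number of recipients, so the operator sends the messages to order $N$ producers together.
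\end{itemize}

\section{Social Welfare vs.\ Disclosure}\label{s:welfare}

\begin{Proposition}\label{main}
Suppose Assumption~\ref{bench} holds.
\begin{itemize}
\item[(i)] With no forecast, every equilibrium has $\Lambda=\Theta(1)$.
\item[(ii)] Under full disclosure, $\Lambda=\Theta(N^{-2})$.
\item[(iii)] The infimum of $\Lambda$ over equilibrium outcomes without false alarms is $\Theta(N^{-3})$.
\item[(iv)] The infimum of $\Lambda$ over all equilibrium outcomes is $\Theta(N^{-4})$.
\end{itemize}
\end{Proposition}

The intuition is as follows. A shortfall of about one farm's output in a glut costs $N^{-2}$. Full disclosure incurs this cost in every glut. The warning rule essentially confines it to gluts of about one farm's size, which have probability of order $1/N$. The forecast in (iv) dispatches these small gluts efficiently too. Each of them involves only a few producers, while a false alarm reaches order $N$ of them. False alarms of this size are therefore needed only with probability of order $N^{-2}$, and the loss is of order $N^{-4}$.

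The proof has three parts. Lemma~\ref{fund} turns an efficient dispatch into an exact equilibrium, using false alarms at many scales, since a small output request should be supported by a correspondingly small price distortion. We then find a dispatch for which the total cost of these alarms is $O(N^{-4})$. Finally, Lemma~\ref{cert} gives one inequality, valid for all forecasts, that yields the matching lower bound.

There is no conflict with \citet{KOS}. Their ranking of full disclosure above no forecast reappears in (i) and (ii). In their duopoly a producer with high wind has more than the monopoly output available, so it never runs, and there is no slack for selective warnings to use.

\section{General Dependence among Wind Farms}\label{s:general}

Most of Proposition~\ref{main} needs neither a common factor nor symmetry. Consider an arbitrary distribution on $[0,H]^N$ for each $N$, subject to the following dispersion condition.

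\begin{Assumption}\label{disp}
There are constants $\delta,C_0>0$ such that, for all large $N$, every $i$ and almost every $w_i$:
\begin{itemize}
\item[(a)] $\Pr\{e\leq-\delta N\,|\,w_i\}\geq\delta$ and $\Pr\{e\geq\delta N\,|\,w_i\}\geq\delta$;
\item[(b)] $\Pr\{x\leq e\leq x+H\,|\,w_i\}\leq C_0/N$ for all $x$.
\end{itemize}
\end{Assumption}

In words, a producer's own wind excludes neither a large scarcity nor a large glut, and its belief about total wind is not concentrated near any one value.

\begin{Lemma}\label{implies}
Assumption~\ref{bench} implies Assumption~\ref{disp}. It also implies $\Pr\{L/4\leq e\leq L/3\}\geq c/N$ for large $N$.
\end{Lemma}

\begin{Proposition}\label{general}
Under Assumption~\ref{disp}, parts (i) and (ii) of Proposition~\ref{main} hold. For large $N$, the warning rule gives an equilibrium outcome with $\Lambda=O(N^{-3})$, and there is an equilibrium outcome with $\Lambda=O(N^{-4}\log N)$.
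\end{Proposition}

With continuous wind, the operator can find a group of farms whose total availability nearly equals the excess, so that they can almost shut down. With discrete wind this may be impossible, and the logarithm is then unavoidable.

\begin{Example}\label{onoff}
Let $\theta$ be uniform on $[0,1]$. Given $\theta$, let the $w_i\in\{0,1\}$ be independent with mean $\theta$. Let $s=1/2$ and let $N$ be odd. Then Assumption~\ref{disp} holds, and the infimum of $\Lambda$ over all equilibrium outcomes is $\Theta(N^{-4}\log N)$.
\end{Example}

\section{Price and Profit vs.\ Disclosure}\label{s:profit}

Who gains when the operator stops publishing everything? Let $\Pi=\E[(Q/N)P(Q/N)]$ be total profit per unit of market size, so that consumer surplus is $W-\Pi$. The transfer between the two sides is of larger order than the welfare gain.

\begin{Proposition}\label{profit}
Suppose Assumption~\ref{disp} holds, and replace full disclosure by any sequence of outcomes with $\Lambda=o(N^{-2})$. Then the expected price and $\Pi$ each fall by $\Theta(1/N)$, and consumer surplus rises by $\Theta(1/N)$.
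\end{Proposition}

\begin{proof}
Let $x=Q/N$ and $\bar x=\min\{S/N,s\}$. Since $U(\bar x)-U(x)\geq b_0(x-\bar x)^2/2$, the new outcomes have $\E|x-\bar x|=o(1/N)$. Their expected price and profit are thus within $o(1/N)$ of the values at $\bar x$.

Under full disclosure, $x\neq\bar x$ only if someone curtails. Then $z\leq\phi(z)<H$, so $s-H/N<x\leq\bar x\leq s$. For large $N$, both $P(x)$ and $xP(x)$ have slopes in this interval that are negative, bounded and bounded away from zero. Also, \eqref{phi} and \eqref{clear} give $D\leq z(1+Nb_1/b_0)$, so
\begin{equation}\label{markup}
z\geq sb_0/(2b_1)\quad\text{in every state under full disclosure.}
\end{equation}
Hence $\bar x-x\geq c/N$ in gluts, which have probability at least $\delta$. The expected price and profit therefore exceed their values at $\bar x$ by $\Theta(1/N)$. Welfare changes by $O(N^{-2})$, by Proposition~\ref{general}.
\end{proof}

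In \citet{KOS}, producers may resist a public forecast that would raise welfare. Here the conflict also runs the other way: producers as a group prefer full transparency to the forecasts that serve society best.

\section{Public Forecasting in Markets of Any Size}\label{s:range}

An operator may face few producers, or may not know the distribution of the wind well enough to design false alarms. What does it risk by simply publishing everything, and what can it gain? Let $W^{\rm full}$ be welfare under full disclosure.

\begin{Proposition}\label{range}
For every $N\geq2$, every inverse demand as in Section~\ref{s:model}, every distribution of $w$ and every equilibrium outcome,
\[
\frac1N\,W^{\rm full}\ \leq\ W\ \leq\ (5-\sqrt{15})\,W^{\rm full}.
\]
For each $N\geq2$, neither constant can be improved over this class of markets, even among equilibria with no forecast.
\end{Proposition}

Public forecasting can thus reduce welfare, but never by more than $11.3\%$. In the extreme case, a large producer runs because its rival may have no wind, and starts to withhold once it can see when the rival does. At the other extreme, a producer is usually the only one with wind, but supplies about $1/N$ of demand for fear of a rare and very costly glut. A public forecast removes that fear.

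\section{Conclusion}\label{s:conc}

When wind farms are dispersed, control over forecasts is an instrument against market power. In the benchmark model it lowers the welfare loss from the Cournot order $N^{-2}$ to $N^{-4}$, and no further. A simple rule that warns only the producers who must curtail already reaches $N^{-3}$. Publishing everything forgoes these gains, although it is never far from optimal as a share of total welfare.

We have determined the order of the optimal loss and not its leading constant. The analysis also assumes quantity competition, costly oversupply, and an operator who observes the wind and can commit. A price floor is known to change the value of information in Cournot markets \citep{Lagerlof}. It would be useful to know how much of the gain survives such a floor, supply function bids, or the need to elicit availability from the producers.

\appendix
\section{Omitted Proofs}

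We first prove Lemma~\ref{implies} and three auxiliary lemmas. Proposition~\ref{general} is proved before Proposition~\ref{main}, which builds on it.

\begin{proof}[\bf Proof of Lemma~\ref{implies}]
The density of $\theta$ given $w_i$ is within a factor $f_1/f_0$ of the prior density. Part (a) of Assumption~\ref{disp} follows from Chebyshev's inequality, since $\theta$ has positive probability on each side of $s$.

For (b), condition on $(\theta,w_i)$ and put $\Delta=|x+D-N\theta|$. Split the other producers into two halves. If $x\leq e\leq x+H$, the total of one half differs from its mean by at least $(\Delta-2H)/2$. By Chebyshev's inequality this has probability $O(1/(1+\Delta^2/N))$. Given that half, the total of the other must fall in a prescribed interval of length $H$. This has probability $O(N^{-1/2})$ by the Berry--Esseen theorem, uniformly in $\theta$, because $f\leq f_1$ bounds the variance away from zero. Integrating the product over $\theta$ gives $O(1/N)$.

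For the last claim, use $f\geq f_0$ to generate each $w_i$, given $\theta$, as follows. With probability $\kappa=f_0(H-L)/2$ it is uniform on $[L,H]$, and otherwise it comes from a residual distribution. Fix $\theta$ with $|\theta-s|\leq N^{-1/2}$. Condition on which draws are uniform and on the values of the others. The conditional mean of $S$ has expectation $N\theta$ and variance at most $NH^2$. So, for large $N$, with probability at least $1/2$ it is within $(2H+1)\sqrt N$ of $D$ and at least $\kappa N/2$ draws are uniform. The local limit theorem for sums of uniform variables then bounds the conditional density of $S$ below by $cN^{-1/2}$ on $[D,D+L]$. The values of $\theta$ considered have probability at least $cN^{-1/2}$, and the claim follows.
\end{proof}

For the next two lemmas, suppose Assumption~\ref{disp} holds; it forces $\delta\leq s$ and $s+\delta\leq H$. Let $G=\{e\geq\delta N\}$ be the event of a large glut, and set
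\[
\gamma=\tfrac14\min\{s,\delta\},\qquad n=\lfloor\gamma N/H\rfloor,\qquad \zeta=\frac{\gamma b_0}{2b_1},\qquad K=\frac{H^2}{2\gamma}.
\]
A producer is \emph{stopped} if it is assigned $q_i=0$. In a large glut, the operator can assign arbitrary outputs to $n$ producers and still steer the shortfall.

\begin{Lemma}\label{steer}
Let $N$ be large and $w\in G$, and fix the outputs of at most $n$ producers.
\begin{itemize}
\item[(i)] For $0\leq y\leq\zeta$, the others can be divided into running and informed producers so that $y\leq z\leq y+K/N$.
\item[(ii)] For $|y|\leq\gamma N$, the others can be divided into running and stopped producers so that $y\leq z\leq y+H$.
\end{itemize}
\end{Lemma}

\begin{proof}
The fixed producers have total availability at most $\gamma N$. For (ii), $z\geq3\gamma N$ if all the others stop, and $z\leq-3\gamma N$ if they all run. Switch them to running in index order, and take the last stage with $z\geq y$. Each switch lowers $z$ by at most $H$.

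For (i), given a division, let $T(v)$ be $v$ plus total output when each informed producer supplies $\min\{w_i,\phi(v)\}$. By Lemma~\ref{informed}, $z$ solves $T(z)=D$. By \eqref{phi}, $\phi(2\zeta)\leq\gamma$. If all the others are informed, $T(y)\leq\gamma+2\gamma N\leq D$. If they all run, $T(y)\geq S-\gamma N>D$. Switch them in index order and take the last stage with $T(y)\leq D$. Then $T(y)>D-H$.

At this stage the running producers have total availability at most $D$, so the informed ones have at least $e-\gamma N\geq3\gamma N$. Hence at least $2\gamma N/H$ of them have $w_i>\gamma$. By \eqref{phi}, $T$ increases at rate at least $2\gamma N/H$ on $[y,2\zeta]$. So $y\leq z\leq y+K/N$, once $K/N\leq\zeta$.
\end{proof}

The next lemma is the main step in the upper bounds.

\begin{Lemma}\label{fund}
For each $N$, let a possibly random dispatch with $z=0$ be given on the event $\{0<e<\delta N\}$. Let this event be divided into finitely many events $E_j$, which may depend on the randomization. Suppose there are numbers $a_j\in[H/N,H]$ and $\pi_j>0$ such that, for every $i$,
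\[
q_i\leq a_j\ \text{ on }E_j\cap\{q_i<w_i\},\qquad \Pr\{E_j,\ q_i<w_i\,|\,w_i\}\leq\pi_j .
\]
If $\sum_j\pi_j=O(1)$ and $V=\sum_ja_j^2\pi_j\to0$, then for large $N$ there is an equilibrium outcome with $\E\ell=O(V+N^{-2})$.
\end{Lemma}

\begin{proof}
Everyone runs in scarcity, and the given dispatch is used when $0<e<\delta N$. Thus $\ell=0$ outside $G$. On $G$, a lottery independent of $w$ selects one of the countably many \emph{rounds} defined below. With the remaining probability the warning rule is used, which contributes $O(N^{-2})$ to $\E\ell$ by \eqref{warnbound}.

\medskip\noindent\textbf{Step 1: the incentives to be offset.}
On $E_j$, a producer with $0<q_i<w_i$ has $-M_i=q_ib(0)\in(0,b_1a_j]$. Define a nonnegative measure on pairs $(w_i,q_i)$ by
\[
\nu_{ij}(B)=\E\big[-M_i\,\1\{E_j,\ 0<q_i<w_i,\ (w_i,q_i)\in B\}\big].
\]
Its first marginal has density at most $b_1a_j\pi_j$ with respect to the distribution of $w_i$.

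Let $R\geq\max\{2b_1/b_0,K/H\}$ be a constant, to be fixed in Step 3. Call $j$ \emph{fine} if $Ra_j\leq\zeta$, and then put $y_j=Ra_j$. Otherwise call $j$ \emph{coarse} and put $y_j=RH$. In both cases $Ra_j\leq y_j\leq(R^2H/\zeta)a_j$. For large $N$, Lemma~\ref{steer} achieves $y_j\leq z\leq2y_j$, by part (i) for fine $j$ and by part (ii) for coarse $j$. A producer with $q_i\leq a_j$ then has $b_0y_j/2\leq M_i\leq2b_1y_j$. With $\alpha=b_0/(4b_1)$, this reads
\begin{equation}\label{band}
\alpha\leq\frac{M_i}{2b_1y_j}\leq1 .
\end{equation}

\medskip\noindent\textbf{Step 2: one round of false alarms.}
Fix $j$, and take measures $0\leq\nu_i\leq\nu_{ij}$ whose first marginals have densities $h_i(w_i)\leq d$, where $d>0$. Let $g_i(w_i)=\Pr\{G\,|\,w_i\}\geq\delta$. The round has lottery probability
\[
\frac{Nd}{2b_1y_j\,\delta n}.
\]
In it, the operator draws $n$ producers uniformly at random, and \emph{alarms} each drawn producer $i$ with probability $\delta h_i(w_i)/(d\,g_i(w_i))\leq1$. An alarmed producer is assigned an output from the conditional distribution $\nu_i(\cdot\,|\,w_i)$. All remaining producers are assigned by Lemma~\ref{steer}, as in Step 1.

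Given $w_i$, the probability that $G$ occurs, this round is selected and $i$ is alarmed equals $h_i(w_i)/(2b_1y_j)$. On that event, $(w_i,q_i)$ is therefore distributed according to the measure $\nu_i/(2b_1y_j)$. By \eqref{band}, the measure
\[
\mu_i(B)=\E\big[M_i\,\1\{i\text{ is alarmed in this round},\ (w_i,q_i)\in B\}\big]
\]
satisfies $\alpha\nu_i\leq\mu_i\leq\nu_i$.

\medskip\noindent\textbf{Step 3: exact cancellation.}
Start with $\nu_i=\nu_{ij}$ and $d=b_1a_j\pi_j$. The remainders $\nu_i-\mu_i$ lie between $0$ and $(1-\alpha)\nu_i$. Apply Step 2 to them with $(1-\alpha)d$ in place of $d$, and continue in this way. The measures $\mu_i$ of these rounds add up to exactly $\nu_{ij}$. Their lottery probabilities add up to
\[
t_j=\frac{N}{2\alpha\delta n}\cdot\frac{a_j\pi_j}{y_j}\leq\frac{N}{2\alpha\delta n}\cdot\frac{\pi_j}{R}.
\]
Since $N/n$ and $\sum_j\pi_j$ are bounded, we can fix $R$ independently of $N$ so that $\sum_jt_j\leq1/2$. By \eqref{loss}, all these rounds contribute at most $2b_1\sum_jt_jy_j^2=O(\sum_ja_j\pi_jy_j)=O(V)$ to $\E\ell$. In particular, the total probability $\tau$ of the rounds with coarse $j$ is $O(V)$.

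\medskip\noindent\textbf{Step 4: stopped producers.}
A producer stopped in a coarse round has $M_i\leq2b_1RH$. These rounds thus add at most $2b_1RH\tau g_i(w_i)$ to $\E[M_i\1\{q_i=0\}\,|\,w_i]$. We add one last round, with probability $\tau'=2b_1RN\tau/(b_0n)$. In it, $n$ uniformly drawn producers are stopped, and Lemma~\ref{steer}(ii) is applied with $y=-2H$. Every stopped producer then has $M_i\leq-b_0H$. This round adds at most $-\tau'(n/N)b_0Hg_i(w_i)$, which offsets the previous term. As $\tau'=O(V)\to0$, the lottery probabilities sum to less than one for large $N$, and this round contributes $O(V)$ to $\E\ell$.

\medskip\noindent\textbf{Step 5: equilibrium.}
We verify \eqref{foc}. Outputs with $0<q_i<w_i$ come from the given dispatch, from alarms, or from informed producers. The first two contributions cancel by Step 3, and the third has $M_i=0$. Outputs with $q_i=0<w_i$ either are covered by Step 4 or occur with $z=0$, in which case $M_i=0$. Finally, $z\geq-2H$ in all states, so $M_i\geq-3b_1H$. When $e\leq-\delta N$, everyone runs and $M_i\geq b_0\delta N-b_1H$. Hence, for large $N$,
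\[
\E[M_i\1\{q_i=w_i\}\,|\,w_i]\geq b_0\delta^2N-3b_1H>0. \qedhere
\]
\end{proof}

The lower bounds for unrestricted forecasts rest on the following inequality, which needs no assumption on the distribution of $w$.

\begin{Lemma}\label{cert}
Let $v_i=\min\{q_i,w_i-q_i\}$ and $\eta=b_0^2/(2b_1^2)$. Every equilibrium outcome satisfies
\[
\E\ell\ \geq\ \E\Big[\1\{e>0\}\Big(\frac{b_0}{4}z^2+\frac{\eta b_0}{2N}\sum_iv_iq_i\Big)\Big].
\]
\end{Lemma}

\begin{proof}
Since $v_i$ is a function of $(w_i,q_i)$ that vanishes unless $0<q_i<w_i$, condition \eqref{foc} gives $\E[v_iM_i]=0$. So $\E\ell=\E Z$, where
\[
Z=\ell-\frac\eta N\sum_iv_iM_i\ \geq\ \ell-\frac{\eta}{N}\,p(z)\sum_iv_i+\frac{\eta b_0}{N}\sum_iv_iq_i .
\]
In scarcity, $\sum_iv_i\leq e+z$, while concavity of $p$ and $p(-e)\geq0$ give $\ell\geq(e+z)p(z)/2$. Hence $Z\geq0$. In a glut, use $\ell\geq b_0z^2/2$ together with
\[
p(z)v_i\leq b_1|z|v_i\leq\frac{b_1^2z^2}{2b_0}+\frac{b_0v_iq_i}{2}. \qedhere
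\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{general}]
\textbf{No forecast.} Each $w_i-q_i$ is a function of $w_i$. Let $u=(S-Q)/N$. When $e\leq-\delta N$, the realized loss is at least $P(s-\delta)u$. By Assumption~\ref{disp}(a), $\Lambda\geq\delta P(s-\delta)\E u$. This is bounded away from zero if $\E u\geq\delta^2/4$. Otherwise $\Pr\{u\geq\delta/2\}\leq\delta/2$, so $Q/N\geq s+\delta/2$ with probability at least $\delta/2$, and again $\Lambda\geq c$. The loss is bounded above because $Q/N\leq H$.

\medskip\noindent\textbf{Full disclosure.} If nobody curtails, then $Q=S\leq D$ and $\ell=0$. Otherwise $0\leq z\leq\phi(z)<H$ and $\ell\leq b_1H^2/2$. By \eqref{markup}, which uses only \eqref{phi} and \eqref{clear}, $\ell\geq c$ in every glut. So $\E\ell=\Theta(1)$.

\medskip\noindent\textbf{The warning rule.} The left side of \eqref{rent} is at least $\delta P(s-\delta)$, so \eqref{rent} holds for large $N$. By \eqref{warnbound} and Assumption~\ref{disp}(b),
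\[
\E\ell\leq\frac{b_1H^2}{2}\cdot\frac{C_0}{N}\sum_{k\geq1}k^{-2}=O(1/N).
\]

\medskip\noindent\textbf{False alarms.} Given a set $A$ with $w(A)\geq e>0$, the dispatch
\begin{equation}\label{prorata}
q_i=w_i\Big(1-\frac{e}{w(A)}\Big)\ \text{ for }i\in A,\qquad q_i=w_i\ \text{ for }i\notin A
\end{equation}
has $z=0$. Choose $A$ by the following \emph{circle rule}. Place consecutive arcs of lengths $w_1,\dots,w_N$ on a circle of length $S$. Draw a uniformly placed arc of length $e$, and let $A$ be the producers whose arcs meet it. Then $e\leq w(A)\leq e+2H$ and $\Pr\{i\in A\,|\,w\}\leq(e+H)/D$. Members of $A$ have $q_i\leq2H^2/(e+2H)$.

For each power of two $k\leq N$, let
\[
E_k=\{0<e<\delta N,\ \ kH\leq e+H<2kH\}.
\]
For large $N$ these events partition $\{0<e<\delta N\}$, and $\Pr\{E_k\,|\,w_i\}\leq kC_0/N$. Lemma~\ref{fund} applies with
\begin{equation}\label{circle}
a_k=\frac{2H}{k+1},\qquad \pi_k=\frac{2kH}{D}\cdot\frac{kC_0}{N}=O(k^2/N^2).
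\end{equation}
Indeed $\sum_k\pi_k=O(1)$, and each $k$ contributes $O(N^{-2})$ to $V$. So $\E\ell=O(N^{-2}\log N)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{main}]
Lemma~\ref{implies} and Proposition~\ref{general} give (i), (ii) and the upper bound in (iii).

\medskip\noindent\textbf{Lower bounds in (iii) and (iv).}
Consider the event $\{L/4\leq e\leq L/3\}$, which has probability at least $c/N$. Suppose $|z|<L/8$ in such a state. Then total curtailment $e+z$ lies between $L/8$ and $L/2$. Since $w_i\geq L$, every producer has $w_i-q_i\leq L/2\leq q_i$. Hence $\sum_iv_iq_i\geq L^2/16$. Whatever the value of $z$, the integrand in Lemma~\ref{cert} is therefore at least $c/N$ on this event. So $\E\ell\geq cN^{-2}$, as claimed in (iv).

If there are no false alarms, then $M_i\leq0$ whenever $0<q_i<w_i$, and \eqref{foc} forces $M_i=0$ there almost surely. In the situation above, some producer has $L/2\leq q_i<w_i$. Hence $p(z)\geq b_0L/2$ and $z\geq b_0L/(2b_1)$. So $|z|\geq c$ on the whole event and $\E\ell\geq c/N$, as claimed in (iii).

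\medskip\noindent\textbf{Upper bound in (iv).}
We keep \eqref{prorata} and the events $E_k$, but choose $A$ more accurately. Let $J=\lceil H/(H-L)\rceil\geq2$, so that $JL+H\leq JH$. Only boundedly many powers of two $k\leq N$ lie outside the range $J^2\leq k\leq LN/(4H)$. For those we keep the circle rule and \eqref{circle}.

For $k$ in the range, draw uniformly and independently of $w$ two disjoint groups of producers: a first group of size $k$ and a second of size $\lceil2kH/L\rceil$. Together they have at most $4kH/L\leq N$ members. Cut $[L,H]$ into $\lceil\sqrt k\rceil$ equal cells. Call the draw \emph{good} if every cell contains the availabilities of at least $J$ members of the first group, and \emph{bad} otherwise. We split $E_k$ accordingly.

\smallskip\noindent\emph{Good draws.} Let $\rho=JH/\sqrt k\leq H$. On $E_k$ we have $JL\leq(k-1)H\leq e$ and $e+\rho<2kH$. The second group has total availability at least $2kH$. Starting from $A=\emptyset$, add its members one at a time until the remainder $r=e+\rho-w(A)$ is at most $JL+H$. Then $JL\leq r\leq JH$. Now add $J$ members of the first group from the cell containing $r/J$. Their total is within $\rho$ of $r$, so
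\[
e\leq w(A)\leq e+2\rho .
\]
By \eqref{prorata}, members of $A$ have $q_i\leq2\rho/(k-1)=O(k^{-3/2})$. A given producer belongs to one of the groups with probability $O(k/N)$, independently of $w$. So this part of $E_k$ admits
\[
a=\max\{2\rho/(k-1),\,H/N\},\qquad \pi=O(k^2/N^2),\qquad a^2\pi=N^{-2}\,O(k^{-1}+k^2/N^2).
\]

\smallskip\noindent\emph{Bad draws.} Here we use the circle rule, with fresh randomization. Fix $i$ and the groups, and let $I$ be the first group with $i$ removed. A bad draw requires some cell to contain fewer than $J$ members of $I$. Given $(\theta,w_i)$, each cell count is binomial with mean at least $c\sqrt k$. By the Chernoff bound and a union bound over cells, this event has probability $O(1/k)$, uniformly in $\theta$. It is also conditionally independent of $e-w(I)$.

On $E_k$ we have $-H\leq e-w(I)\leq(2k-1)H$. That event in turn implies $-H\leq e\leq(3k-1)H$. Averaging over $\theta$ and using Assumption~\ref{disp}(b),
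\[
\Pr\{E_k,\ \text{bad}\,|\,w_i\}\leq O(1/k)\cdot\frac{3kC_0}{N}=O(1/N).
\]
The circle rule selects $i$ with probability at most $2kH/D$. So this part of $E_k$ admits $a=2H/(k+1)$ and $\pi=O(k/N^2)$, with $a^2\pi=N^{-2}\,O(k^{-1})$.

Summing over powers of two gives $\sum\pi=O(1)$ and $V=O(N^{-2})$. Lemma~\ref{fund} yields an equilibrium outcome with $\E\ell=O(N^{-2})$, that is, $\Lambda=O(N^{-4})$.
\end{proof}

\begin{proof}[\bf Proof of Example~\ref{onoff}]
The total $S$ is uniform on $\{0,\dots,N\}$. Given $w_i=1$, it equals $k$ with probability $2k/(N(N+1))$, and the case $w_i=0$ is symmetric. So Assumption~\ref{disp} holds, and Proposition~\ref{general} gives the upper bound.

In a glut, $e\in\{\frac12,\frac32,\dots\}$. Suppose $|z|<1/4$. Then total curtailment $e+z$ is at distance at least $1/4$ from the integers. Here $v_i$ is the distance of $w_i-q_i$ from the integers, so $\sum_iv_i\geq1/4$. If producers with $q_i\geq1/2$ contribute at least $1/8$ to this sum, then $\sum_iv_iq_i\geq1/16$. Otherwise, those with $w_i=1$ and $q_i<1/2$ contribute at least $1/8$. There are at most $2(e+z)\leq3e$ of them, and each has $v_i=q_i$, so the Cauchy--Schwarz inequality gives $\sum_iv_iq_i\geq1/(192e)$. In all cases the integrand in Lemma~\ref{cert} is at least $c/(Ne)$. Since $\E[\1\{e>0\}/e]\geq cN^{-1}\log N$, we get $\E\ell\geq cN^{-2}\log N$.
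\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{range}]
Since $N$ is fixed, we absorb it into the demand function. In this proof the price is $P(Q)$, its zero is $s$, and welfare is $U(Q)$. Write $\sigma=-P'$ and $M_i=P(Q)-q_i\sigma(Q)$. The function $\psi=P/\sigma$ is strictly decreasing on $[0,s]$. By Lemma~\ref{informed}, full disclosure output $Q^*(w)\in[0,s)$ solves $Q=\sum_i\min\{w_i,\psi(Q)\}$, and is nondecreasing in $w$. Define the monopoly and Cournot outputs by $\psi(q_M)=q_M$ and $\psi(Nq_C)=q_C$.

\medskip\noindent\textbf{Upper bound.}
Let $\epsilon=4-\sqrt{15}$, so that $\epsilon>1/8$ and $\epsilon^2-8\epsilon+1=0$. Define $Q_0\in(0,s)$ by $(1+\epsilon)U(Q_0)=U(s)$, and let $x_0=\psi(Q_0)>0$. In equilibrium $q_i\leq q_M$ almost surely, since larger outputs always have $M_i<0$.

\smallskip\noindent\textbf{Claim 1.} \emph{For every $q\in[0,q_M]^N$, with $Q^*=Q^*(q)\leq Q$,}
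\[
U(Q)+\epsilon\sum_{i:\,q_i\geq x_0}q_iM_i\leq(1+\epsilon)U(Q^*).
\]
The sum has nonnegative expectation by \eqref{foc}, and $U(Q^*(q))\leq U(Q^*(w))$. So the claim gives $W\leq(1+\epsilon)W^{\rm full}$.

If $Q^*=Q$, the claim holds because the sum is at most $QP(Q)\leq U(Q)$. Next, note that
\begin{equation}\label{beyond}
Q\geq Q_0\ \text{ and }\ q_i\geq x_0\quad\Longrightarrow\quad M_i\leq P(Q_0)-x_0\sigma(Q_0)=0 .
\end{equation}
If $Q^*\geq Q_0$, the claim follows from \eqref{beyond} and $U(Q)\leq U(s)$.

Now suppose $Q^*<\min\{Q,Q_0\}$. Choose units of price and quantity so that $P(Q^*)=\sigma(Q^*)=1$. Then $\psi(Q^*)=1>x_0$. Let $A=\{i:q_i>1\}$, $k=|A|\geq1$, $h=\sum_{i\notin A}q_i$ and $t=Q-Q^*>0$. Thus $Q^*=k+h$ and $\sum_{i\in A}q_i=k+t$. As $P$ is concave and decreasing,
\[
U(Q)-U(Q^*)\leq t-t^2/2,\qquad U(Q^*)\geq k+h,\qquad M_i\leq1-t-q_i .
\]
By the Cauchy--Schwarz inequality, $\sum_{i\in A}q_iM_i\leq-t(k+t)(1+1/k)$. Let $X$ be the sum of $q_iM_i$ over $i\notin A$ with $q_i\geq x_0$, so that $X\leq h$. It suffices to prove
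\begin{equation}\label{goal}
t-t^2/2\leq\epsilon\big[k+(h-X)+t(k+t)(1+1/k)\big].
\end{equation}
For $k\geq2$, the right side is at least $(2+3t+t^2)/8$. This exceeds the left side because $5t^2-5t+2>0$.

For $k=1$, we first show that $h-X\geq t$. We have $q_M\geq1+t>\psi(Q^*)$, so $q_M<Q^*=1+h$ and hence $h>t$. This settles the case $X\leq0$. If $X>0$, some $i\notin A$ has $q_i\geq x_0$ and $M_i>0$. Then $h\geq x_0$ and $1-t-x_0>0$, and $Q<Q_0$ by \eqref{beyond}. Therefore $X\leq h(1-t-x_0)$, and
\[
h-X\geq x_0(t+x_0).
\]
Since $P$ lies below its tangent at $Q_0$, and $P(Q_0)\leq P(Q)\leq1-t$,
\[
\tfrac18(1+x_0)\leq\epsilon U(Q_0)=U(s)-U(Q_0)\leq\tfrac12P(Q_0)x_0\leq\tfrac12(1-t)x_0 .
\]
So $x_0(3-4t)\geq1$, which gives $x_0\geq(3+4t)/9$. Hence $x_0(t+x_0)-t\geq(52t^2-30t+9)/81>0$, as required.

The right side of \eqref{goal} is thus at least $\epsilon(1+t)(1+2t)$. The quadratic $\epsilon(1+t)(1+2t)-t+t^2/2$ has discriminant $\epsilon^2-8\epsilon+1=0$. It is therefore nonnegative, and it vanishes at $t=(\sqrt{15}-1)/7$. This proves Claim 1.

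\medskip\noindent\textbf{Sharpness of the upper bound.}
Take $t=(\sqrt{15}-1)/7<1/2$, $h\in(t,1-t)$ and $r>2t$. Let $w_1=1+t$. Let $w_2=0$ with probability $r/(1+r)$, and $w_2=h$ otherwise. Any further producers have no wind. Let
\[
P_m(Q)=1-m^{-1}\log\big(1+\exp(m(Q-1-h))\big).
\]
As $m\to\infty$ this tends to $\min\{1,2+h-Q\}$, and the derivatives converge away from $Q=1+h$.

Suppose there is no forecast and everyone runs. In the limit, $M_1=1$ when $w_2=0$, while $M_1=-2t$ and $M_2=1-t-h>0$ when $w_2=h$. Since $r>2t$, running is an equilibrium for large $m$. Also, $\psi(Q)$ tends to infinity for $Q<1+h$, and to $2+h-Q<1$ for $1+h<Q<2+h$. So full disclosure output tends to $1+t$ in the first state and to $1+h$ in the second. Hence
\[
\frac{W}{W^{\rm full}}\to1+\frac{t-t^2/2}{r(1+t)+1+h}.
\]
This tends to $1+\epsilon$ as $h\downarrow t$ and $r\downarrow2t$.

\medskip\noindent\textbf{Lower bound.}
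Now let $Q^*=Q^*(w)$, which is at most $\min\{S,Nq_C\}$. Put $y_i=\min\{w_i,q_C\}$ and $Y=\sum_iy_i$. Then $Q^*/N\leq Y\leq Nq_C<s$. By \eqref{foc}, $\E[(y_i-q_i)M_i]\leq0$, so the following claim suffices.

\smallskip\noindent\textbf{Claim 2.} \emph{For every feasible $q$, the quantity $\Gamma=U(Q)+\sum_i(y_i-q_i)M_i$ is at least $U(Q^*)/N$.}

\smallskip
Write $P$ and $\sigma$ for their values at $Q$, and let $C=U(Q)-QP\geq0$. Then
\[
\Gamma=C+YP-\sigma\sum_iq_i(y_i-q_i),\qquad\text{and}\qquad U(x)\leq C+xP\ \text{ for all }x\geq0 .
\]
If $Q\geq Nq_C$, then $\sum_iq_i(y_i-q_i)\leq q_CQ-Q^2/N\leq0$. So $\Gamma\geq U(Y)\geq U(Q^*/N)\geq U(Q^*)/N$.

Suppose $Q<Nq_C$. Then $P\geq q_C\sigma$, so $\sigma q_i(y_i-q_i)\leq\sigma y_i^2/4\leq Py_i/4$. If every $w_i\leq q_C$, then $Y=S\geq Q^*$ and $\Gamma\geq C+\frac34Q^*P\geq\frac34U(Q^*)$, which is enough. Otherwise we may assume $y_1=q_C$. With $h=Y-q_C$,
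\[
\Gamma\geq C+q_CP+\sigma\big[\tfrac34q_Ch-q_1(q_C-q_1)\big].
\]
If $q_1\geq q_C$ or $h\geq q_C$, the bracket is nonnegative and $\Gamma\geq U(Nq_C)/N$. In the remaining case, $y_i=w_i$ for $i\neq1$, so $Q\leq q_C+h<2q_C$. Concavity of inverse demand gives $U(Nq_C)\leq C+Nq_CP-\sigma(Nq_C-Q)^2/2$. Moreover,
\[
\frac{(Nq_C-Q)^2}{2N}\geq\frac{(2q_C-Q)^2}{4}\geq\frac{(q_C-h)^2}{4}\geq\frac{q_C^2}{4}-\frac{q_Ch}{2}.
\]
As $q_1(q_C-q_1)\leq q_C^2/4$, we again obtain $\Gamma\geq U(Nq_C)/N$. Since $U(Nq_C)\geq U(Q^*)$, this proves Claim 2.

\medskip\noindent\textbf{Sharpness of the lower bound.}
Let $P_m(Q)=1-\exp(m(Q-1))$. With probability $\xi$, every $w_i$ equals $1$. Otherwise one uniformly chosen producer has $w_i=1$ and the rest have no wind.

With no forecast there is an equilibrium in which every producer with wind supplies the same $x\in(0,1)$, because expected marginal revenue at a common output is positive at $0$ and negative at $1$. Such a producer expects a positive price, so $\xi\exp(m(Nx-1))\leq1$. Thus $\limsup_mx\leq1/N$, and $\limsup_mW\leq(1-\xi)/N+\xi$. Under full disclosure, output lies between $q_M$ and $1$ in every state, and $q_M\to1$. So $W^{\rm full}\to1$. Letting $\xi\downarrow0$ completes the proof.
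\end{proof}

\end{document}
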